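\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\refitem}{\medskip\noindent}

\begin{document}

\begin{center}
{\LARGE The long-run outcome of the restabilization process and a square-root law for vacancy chains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small Abstract: We consider a many-to-one market with substitutable preferences that satisfy the law of aggregate demand. Agents keep entering and leaving, one at a time, and stability is restored after each event. We show that restabilization moves every worker through her list no more than any other sequence of stable matchings with the same start. If the population follows a reversible Markov chain in which every worker is sometimes absent, the long-run distribution of each worker's job solves a Dirichlet problem, and her mobility is the energy of the solution. If $n$ workers with lists of length at most $d$ enter and leave independently at unit rates, an event causes on average at most $d\sqrt n/2$ job changes. For $5\le d\le\sqrt n/\log n$, some markets with large firms force this order on every way of maintaining stability. Independent random outside options remove the dependence on $n$. Finally, there are one-to-one markets with bounded lists where restabilization needs a bounded average number of job changes per event, while keeping the firm-optimal stable matching needs $n^{1/2-\eta}$, for any fixed $\eta>0$.}

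\medskip

{\small Keywords: Stable matchings, Restabilization, Vacancy chains, Turnover.}

\medskip

{\small Subject Classification: C78, J63}

\section{Introduction}

This paper studies a matching market whose population never stops changing. Each retirement or new firm starts a vacancy chain, and each new worker or closure starts a layoff chain. We ask which stable matching is observed in the long run, and how many workers change jobs per event. The second quantity is the counterpart of the vacancy multiplier that White (1970) measured in organizations. For preferences that are substitutable and satisfy the law of aggregate demand, we answer both questions exactly under reversible turnover. Under independent turnover at unit rates, we show that the worst-case multiplier has order $d\sqrt n$, where $n$ is the number of workers and $d$, between $5$ and $\sqrt n/\log n$, bounds the length of their lists.

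\medskip

Blum et al. (1997) describe the outcome of one round of vacancy chains in the one-to-one model, and Cantala (2004) restabilizes many-to-one markets. Mill\'an (2022) proves, for substitutable and $q$-separable preferences, that this outcome is the join for the workers of the disrupted matching and the new firm-optimal stable matching. Hence a worker's new job does not depend on the old jobs of the others. That observation is our starting point, because it reduces the dynamics of a whole market to one process for each worker. Bonifacio et al. (2022) treat layoff chains under the law of aggregate demand.

\medskip

Blum and Rothblum (2002), Bir\'o et al. (2008) and Boyle and Echenique (2009) study finite sequences of entries and show that it pays to arrive late. Bampis et al. (2022) minimize the number of changed pairs over two stages. Bonifacio et al. (2024) count the steps of the chain that follows one resignation, in a one-to-one market whose acceptable pairs are all stable. Ashlagi et al. (2017) show that, with uniformly random preferences, one agent can overturn the outcome of a balanced market. These papers do not consider a steady state, and we know of no earlier sharp bound on the steady-state length of chains for arbitrary preferences.

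\medskip

Our results are the following. Along any history, restabilization minimizes the total movement in rank of all workers at once (Theorem \ref{least}). Under reversible turnover, the probability that a worker holds one of her $k$ best jobs is a harmonic function of the population, and her mobility is a sum of electrical conductances (Theorem \ref{long}). Theorems \ref{upper} and \ref{lower} give the square-root law for independent turnover. Theorem \ref{outside} shows that independent random outside options make the multiplier independent of the number of agents. Theorem \ref{separation} shows that recomputing the firm-optimal matching can be polynomially more disruptive than restabilizing, even with unit quotas and bounded lists. Our lower bound for restabilization uses large firms. We do not settle whether its multiplier is bounded when both lists and quotas are bounded.

\medskip

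Section 2 presents the model. Section 3 follows restabilization along a fixed history, and Section 4 finds its long-run outcome. Section 5 bounds the multiplier. Section 6 compares restabilization with the firm-optimal stable matching.

\section{Preliminaries}

There are finite sets $\F$ of potential firms and $\W$ of potential workers, with $|\W|=n$. Worker $w$ has a strictly ordered \textit{list} of $d_w\le d$ firms that she prefers to unemployment. Firm $f$ has a strict preference over sets of workers, and $Ch_f(A)$ is its best subset of $A$. Throughout the paper we assume the following two conditions.

\begin{definition}
The preference of $f$ is \textbf{substitutable} if $Ch_f(A')\cap A\subseteq Ch_f(A)$ whenever $A\subseteq A'$. It satisfies the \textbf{law of aggregate demand} (LAD) if $|Ch_f(A)|\le|Ch_f(A')|$ whenever $A\subseteq A'$.
\end{definition}

Both hold for substitutable $q$-separable preferences. In particular they hold for responsive firms, which choose their best acceptable applicants up to a quota. We write $q_f=|Ch_f(\W)|$.

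\medskip

A \textit{population} is a set $S\subseteq\F\cup\W$, whose members are called \textit{present}. We write $S+a$ for $S\cup\{a\}$ and $S-a$ for $S\setminus\{a\}$. A \textit{matching} $\mu$ of $S$ assigns each present worker to a present firm on her list or to unemployment. The set of employees of $f$ is $\mu(f)$, which is empty if $f$ is absent. The \textit{rank} $r_w(\mu)$ is the position of $\mu(w)$ on the list of $w$. It equals $d_w+1$ if she is unemployed, and we set it to $0$ if she is absent.

Let $A_f(\mu)$ be the set of workers $w$ who list $f$ in a position at most $r_w(\mu)$. These are the present workers who weakly prefer $f$ to their assignment. Under substitutability, the absence of blocking agents and blocking pairs is equivalent to the following condition.

\begin{definition}
A matching $\mu$ of $S$ is \textbf{stable} if $\mu(f)=Ch_f(A_f(\mu))$ for every firm $f\in S$.
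\end{definition}

Every population has a worker-optimal stable matching $\mu_\W^S$ and a firm-optimal one $\mu_\F^S$, and the latter is the worst stable matching for every worker (Roth, 1984; Hatfield and Milgrom, 2005). We write
\[
\ell_w(S)=r_w(\mu_\W^S)\ \le\ u_w(S)=r_w(\mu_\F^S).
\]
The matching $\mu_\W^S$ is produced by deferred acceptance. Workers apply down their lists, a present firm rejects those it does not choose from all its applicants so far, and an absent firm rejects everyone. The order of these steps does not affect the result.

\section{Restabilization along a history}

Write $S\le S'$ if every worker of $S'$ is in $S$ and every firm of $S$ is in $S'$. For matchings $\mu$ and $\nu$, let $\mu\vee\nu$ give each worker the smaller of her two ranks, and let $\mu\wedge\nu$ give her the larger. The next lemma applies the usual counting argument for LAD (Alkan, 2002) across two populations. Its first assertion is a form of a theorem of Mill\'an (2022).

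\begin{lemma}\label{lattice}
Let $S\le S'$, let $\mu$ be stable for $S$ and let $\nu$ be stable for $S'$. Then $\mu\vee\nu$ is a stable matching of $S'$ and $\mu\wedge\nu$ is a stable matching of $S$.
\end{lemma}

\begin{proof}
Put $\lambda=\mu\vee\nu$ and $\kappa=\mu\wedge\nu$. Then $A_f(\lambda)=A_f(\mu)\cap A_f(\nu)$ and $A_f(\kappa)=A_f(\mu)\cup A_f(\nu)$.

Let $f\in S'$. Each member of $\lambda(f)$ lies in $A_f(\lambda)$ and is chosen from $A_f(\mu)$ or from $A_f(\nu)$. By substitutability $\lambda(f)\subseteq Ch_f(A_f(\lambda))$, and by LAD
\[
|\lambda(f)|\le|Ch_f(A_f(\lambda))|\le|\nu(f)|.
\]
Every worker employed under $\nu$ is employed under $\lambda$, so all these inequalities are equalities. Hence $\lambda$ is stable for $S'$.

Each worker has the same two ranks under $\lambda,\kappa$ as under $\mu,\nu$. It follows that $|\kappa(f)|=|\mu(f)|$ for every $f$, so $\kappa$ uses only firms of $S$. Let $f\in S$ and $w\in Ch_f(A_f(\kappa))$. By substitutability, $w\in A_f(\mu)$ implies $w\in\mu(f)$, and $w\in A_f(\nu)$ implies $w\in\nu(f)$. Thus the larger of her ranks is the position of $f$, that is, $w\in\kappa(f)$. By LAD, $|Ch_f(A_f(\kappa))|\ge|\mu(f)|=|\kappa(f)|$. Therefore $\kappa(f)=Ch_f(A_f(\kappa))$.
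\end{proof}

With $S=S'$, the proof also gives the rural hospitals theorem: all stable matchings of $S$ employ the same workers and give each firm the same number of them. Applying the lemma to the extreme matchings gives the familiar comparative statics,
\begin{equation}\label{mono}
S\le S'\quad\Longrightarrow\quad \ell_w(S')\le\ell_w(S)\ \text{ and }\ u_w(S')\le u_w(S).
\end{equation}

An \textit{event} is the entry or exit of one agent, and a \textit{history} is a sequence of populations $S_0,S_1,\dots$ in which consecutive terms differ by an event.

\begin{definition}\label{def}
Let $\mu$ be stable for $S$, and let an event turn $S$ into $S'$. If $S\le S'$, \textbf{restabilization} selects the worker-worst stable matching of $S'$ in which no rank has increased. If $S'\le S$, it selects the worker-best stable matching of $S'$ in which no rank has decreased.
\end{definition}

These are the outcomes of vacancy chains and layoff chains characterized by Blum et al. (1997), Mill\'an (2022) and Bonifacio et al. (2022) in their respective models. By Lemma \ref{lattice} they exist and equal $\mu\vee\mu_\F^{S'}$ and $\mu\wedge\mu_\W^{S'}$. By (\ref{mono}), both cases are covered by one formula. If $\mu_0,\mu_1,\dots$ are the matchings produced along a history, then
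\begin{equation}\label{median}
r_w(\mu_t)=\operatorname{median}\{\,r_w(\mu_{t-1}),\ \ell_w(S_t),\ u_w(S_t)\,\}.
\end{equation}
In particular an entering worker starts at rank $\ell_w(S_t)$. Recursion (\ref{median}) is the play operator of the theory of hysteresis (Krasnosel'skii and Pokrovskii, 1989).

For $0\le k\le d_w$, define the disjoint families of populations
\[
G_{wk}=\{S:u_w(S)\le k\},\qquad B_{wk}=\{S:\ell_w(S)>k\}.
\]
Every stable matching gives $w$ rank at most $k$ on $G_{wk}$, and none does on $B_{wk}$. The family $G_{wk}$ contains all populations without $w$. The following lemma is immediate from (\ref{median}).

\begin{lemma}\label{switch}
Under restabilization, the indicator of $r_w(\mu_t)\le k$ equals $1$ if $S_t\in G_{wk}$, equals $0$ if $S_t\in B_{wk}$, and keeps its previous value otherwise.
\end{lemma}

\begin{theorem}\label{least}
Let $\mu_0,\dots,\mu_T$ be produced by restabilization along a history. Let $\nu_t$ be any stable matching of $S_t$, for $0\le t\le T$. For every worker $w$,
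\[
\sum_{t=1}^T|r_w(\mu_t)-r_w(\mu_{t-1})|\le\sum_{t=1}^T|r_w(\nu_t)-r_w(\nu_{t-1})|+|r_w(\mu_0)-r_w(\nu_0)|.
\]
\end{theorem}

\begin{proof}
The distance between two ranks is the number of $k$ for which exactly one of them is at most $k$. So it suffices to compare the indicators for each $k$. By Lemma \ref{switch}, the indicator for $\mu_t$ switches only at dates at which all stable matchings agree with its new value. Hence the indicator for $\nu_t$ switches at least once between any two consecutive switches for $\mu_t$. It also switches by the date of the first one, unless the two indicators differ at date $0$.
\end{proof}

Thus knowing the future would not reduce the total movement of any worker from a given start.

\section{The outcome in the long run}

Now let the population be a continuous-time irreducible Markov chain on some family of populations. It has rates $Q(S,S')$ and stationary distribution $\pi$, and its transitions are events. We say that turnover is \textit{reversible} if $\pi(S)Q(S,S')=\pi(S')Q(S',S)$ for all $S,S'$, and each worker is absent from some population in the family.

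The main example is \textit{independent} turnover. Every worker, and possibly some firms, enter at rates $\alpha_a>0$ and leave at rates $\beta_a>0$, independently of each other. The remaining firms are always present.

The \textit{mobility} of $w$ is the long-run total movement of $r_w$ per unit of time, including the jumps from and to $0$ at her own entries and exits. The \textit{energy} of a function $g$ of the population is
\[
\mathcal E(g)=\sum_{S\ne S'}\pi(S)Q(S,S')\,(g(S)-g(S'))^2 .
\]

\begin{theorem}\label{long}
Assume reversible turnover. The population and the matching produced by restabilization have a unique joint stationary distribution. Let $h_{wk}(S)$ be the stationary probability that $r_w\le k$, given that the population is $S$.
\begin{enumerate}
\item The function $h=h_{wk}$ is the unique solution of
\begin{gather*}
h=1\text{ on }G_{wk},\qquad h=0\text{ on }B_{wk},\\
\sum_{S'\ne S}Q(S,S')\,(h(S')-h(S))=0\ \text{ at every other }S.
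\end{gather*}
\item The mobility of $w$ equals $\sum_{k=0}^{d_w}\mathcal E(h_{wk})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{median}), once $w$ has been absent, her rank depends only on the path of the population. So two copies of the process that share this path coincide once every worker has been absent. This gives uniqueness of the stationary distribution.

Run the stationary process from time $-\infty$, and write $G=G_{wk}$ and $B=B_{wk}$. By Lemma \ref{switch}, $r_w\le k$ exactly when the latest visit to $G\cup B$ was to $G$. By reversibility, the past seen from $S$ has the law of the chain started at $S$. Hence $h(S)$ is the probability that the chain started at $S$ reaches $G$ before $B$. This probability solves the stated equations. The solution is unique by the maximum principle, because $G$ is nonempty and the chain is irreducible.

The indicator of $r_w\le k$ switches from $0$ to $1$ at rate
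\[
\sum_{S'\in G}\ \sum_{S\ne S'}\pi(S)Q(S,S')(1-h(S)),
\]
and it switches back at the same rate. On the other hand, reversibility gives
\[
\mathcal E(h)=2\sum_{S'}\pi(S')h(S')\sum_{S\ne S'}Q(S',S)\,(h(S')-h(S)).
\]
By part 1 only the terms with $S'\in G$ remain. So $\mathcal E(h)$ is twice the rate above. Summing over $k$ proves part 2.
\end{proof}

If the populations are the nodes of an electrical network, $h_{wk}$ is the voltage and $\mathcal E(h_{wk})$ is twice the conductance between $G_{wk}$ and $B_{wk}$. The identities for hitting probabilities used here are classical (Doyle and Snell, 1984). The proof also shows that history is forgotten quickly. Under independent turnover, the initial matching still matters at time $t$ with probability at most $\sum_we^{-\beta_wt}$.

\medskip

When absences are short, the solution becomes a vote among the agents whose absence would decide the matter. Let $X=\F\cup\W$.

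\begin{corollary}
Let all agents leave at rate $1$ and enter at rate $\alpha$, and let $\ell_w(X)\le k<u_w(X)$. Let $N_G$ and $N_B$ be the numbers of agents $a$ with $X-a\in G_{wk}$ and with $X-a\in B_{wk}$. As $\alpha\to\infty$, the stationary probability that $r_w\le k$ tends to $N_G/(N_G+N_B)$.
\end{corollary}

\begin{proof}
We have $\pi(X)\to1$, and $N_G\ge1$ because $X-w\in G_{wk}$. With probability tending to one, the chain started at $X$ has no two agents absent together until every agent has left once. The first to leave among the $N_G+N_B$ decisive agents is uniformly distributed.
\end{proof}

Next consider $n$ workers and $n$ firms with one position each, with complete, independent and uniformly random preferences. We use two facts, both of which hold in probability as $n\to\infty$. The workers' average rank at $\mu_\W^X$ is $(1+o(1))\log n$ (Pittel, 1989). With one worker removed, their average ranks at the two extreme stable matchings are $O(\log n)$ and have ratio tending to $1$ (Ashlagi et al., 2017).

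\begin{corollary}
In this market let all agents have the same entry rate and the same exit rate, and fix $\varepsilon>0$. Condition the stationary distribution on everyone being present. With probability $1-o(1)$, one side has average rank at most $(1+\varepsilon)\log n$. Each side does so with probability at least $1/2-o(1)$.
\end{corollary}

\begin{proof}
By reversibility, the last event was the entry of a uniformly distributed agent $v$, independent of preferences. Suppose $v$ is a worker. By (\ref{median}) and (\ref{mono}), every worker $w$ has
\[
r_w\le\max\{\ell_w(X),u_w(X-v)\}\le\ell_w(X)+u_w(X-v)-\ell_w(X-v).
\]
Average over $w$ and apply the two facts. The case of a firm is the same, because in a one-to-one market the opposition of interests makes Definition \ref{def} symmetric in the two sides.
\end{proof}

In this market, then, turnover gives one side almost its optimum and does not produce a compromise.

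\section{The length of vacancy chains}

From now on turnover is independent. An agent $a$ that turns over is present with probability $p_a=\alpha_a/(\alpha_a+\beta_a)$, and causes events at rate $\lambda_a=2\alpha_a\beta_a/(\alpha_a+\beta_a)$. Sums over $a$ run over these agents, and $\Lambda=\sum_a\lambda_a$.

A \textit{job change} is a change in the assignment of a worker who is present both before and after an event. The \textit{multiplier} $J$ is the long-run number of job changes per event under restabilization.

A worker begins each of her spells in the market at rank $\ell_w$. Apply Theorem \ref{least} to that spell with $\nu_t=\mu_\W^{S_t}$. Since a job change moves her rank by at least one, we obtain
\begin{equation}\label{basic}
\Lambda J\le\sum_a\lambda_a\sum_{w\ne a}\E\,|\ell_w(S+a)-\ell_w(S-a)|,
\end{equation}
where $S$ has distribution $\pi$. The right side bounds the movement in rank. So the upper bounds below also hold if every intermediate move along a chain is counted.

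\begin{theorem}\label{upper}
Under independent turnover,
\[
J\le\frac d\Lambda\Big(\sum_wp_w\Big)\Big(\sum_a\alpha_a\beta_a\Big)^{1/2}.
\]
In particular $J\le d\sqrt n/2$ if all rates equal $1$. If only workers turn over, with common rates and probability of presence $p$, then also $\int_0^1J(p)\,dp\le d$.
\end{theorem}

\begin{proof}
The terms of (\ref{basic}) for $w$ vanish when she is absent, so condition on $w\in S$. Then $\ell_w(S)$ lies in $[1,d+1]$ and has variance at most $d^2/4$. For $a\ne w$ put $\Delta_a=\ell_w(S+a)-\ell_w(S-a)$ and $\sigma_a^2=p_a(1-p_a)$. By (\ref{mono}), $\Delta_a$ is always nonnegative if $a$ is a worker and always nonpositive if $a$ is a firm.

The indicators of $a\in S$ are independent, and the covariance of each with $\ell_w(S)$ is $\sigma_a^2\,\E\Delta_a$. Bessel's inequality therefore gives
\[
\sum_{a\ne w}\sigma_a^2\,(\E|\Delta_a|)^2\le d^2/4 .
\]
Since $\lambda_a=2\sigma_a\sqrt{\alpha_a\beta_a}$, the Cauchy--Schwarz inequality yields
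\[
\sum_{a\ne w}\lambda_a\,\E|\Delta_a|\le d\,\Big(\sum_a\alpha_a\beta_a\Big)^{1/2}.
\]
Multiply by $p_w$ and sum over $w$. With unit rates and $N\ge n$ agents turning over, the bound is $dn/(2\sqrt N)\le d\sqrt n/2$.

In the last case, $\sum_{a\ne w}\E\Delta_a$ is the derivative in $p$ of the increasing function $\phi_w(p)=\E[\ell_w(S)\mid w\in S]$. By (\ref{basic}), $J(p)\le n^{-1}\sum_w\phi_w'(p)$. Each $\phi_w$ takes values in $[1,d+1]$, which proves the claim.
\end{proof}

This use of Bessel's inequality is the standard bound on the influence of independent agents; see Al-Najjar and Smorodinsky (2000). The last assertion says that chains much longer than $d$ can occur only for a small set of participation rates. The next theorem shows that at such a rate the first bound can be attained, up to a constant, however the stable matchings are selected.

\begin{theorem}\label{lower}
There is $c>0$ such that, for all large $n$ and $5\le d\le\sqrt n/\log n$, some market with $n$ workers and $d$ responsive firms has the following property. Let the firms be permanent, let the workers turn over at unit rates, and start from $\pi$. Any selection of stable matchings, even one that knows the future, makes at least $c\,d\sqrt n$ job changes in expectation during any two consecutive events. In particular $J\ge c\,d\sqrt n/2$.
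\end{theorem}

\begin{proof}
\textit{The market.} The firms are the integers modulo $d$, each with quota $q=\lfloor(n-d)/(2d)\rfloor$. The \textit{regular} workers stand on a circle in cohorts $C_0,\dots,C_{d-1}$ of size $2q$. Firm $f$ ranks them in circular order, beginning with the first member of $C_f$. A member of $C_i$ lists $i-d+1,i-d+2,\dots,i$, best first. There are also \textit{special} workers $z_2,\dots,z_{d-1}$, who list only firm $0$. That firm ranks $z_j$ between $C_{j-1}$ and $C_j$. The remaining $O(d)$ workers have empty lists.

Number the present regular workers $1,\dots,N$ around the circle, starting in $C_0$. Let $s_i$ count those in $C_0,\dots,C_{i-1}$. Unroll the circle, so that $x$ and $x+N$ denote the same worker and $s_{i+d}=s_i+N$. Represent the firms of a worker $x\in(s_i,s_{i+1}]$ by the indices in $(i-d,i]$. Then index $f$ is available to the workers in $(s_f,s_{f+d}]$. Workers prefer smaller indices, and firms prefer smaller numbers.

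Call the population \textit{good} if $|s_i-iq|\le q/8$ for $0\le i\le d$. Put $k=dq-N$, and let $z_{j_1},\dots,z_{j_K}$ be the present special workers, with $j_1<\dots<j_K$.

\smallskip

\textit{Stable matchings.} Suppose the population is good and $1\le k\le K$. Define the block matching with offset $y$ as follows. Index $0$ receives the workers in $(y-q+k,y]$ together with $z_{j_1},\dots,z_{j_k}$. For $1\le f\le d-1$, index $f$ receives $(y+(f-1)q,\,y+fq]$.

Take $y=s_{j_k}$. Since the population is good and $2\le j_k\le d-1$, the block of each $f$ lies in $(s_f,s_{f+d}]$. All firms are full. A regular worker prefers only indices whose blocks precede her. If such an index represents firm $0$, that firm also ranks her below $z_{j_k}$. Firm $0$ ranks the unemployed special workers below all its employees. So this matching is stable.

By the rural hospitals theorem, every stable matching employs the same workers and fills every firm. Moreover the index is nondecreasing in the number of the worker. Indeed, if $x<x'$ had indices $f>f'$, then $f'$ would be available to $x$, and $(x,f')$ would block. Hence every stable matching is a block matching with some offset $y$.

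Firm $0$ employs $z_{j_k}$ and prefers worker $s_{j_k}$ to her, so that worker has index at most $0$. If $k<K$, then $z_{j_{k+1}}$ is unemployed, so firm $0$ employs nobody ranked below her. Therefore
\begin{equation}\label{offset}
y\ge s_{j_k},\qquad\text{and}\qquad y\le s_{j_{k+1}}\ \text{ if }k<K.
\end{equation}

\smallskip

\textit{Two retirements.} Suppose $1\le k\le K-2$, two regular workers leave, and the population is good both before and after. Keep the old numbering. The old offset satisfies $y\le s_{j_{k+1}}\le s_{j_{k+2}}-3q/4$. Apply (\ref{offset}) to the new population, in which $k$ has become $k+2$. It shows that, for $0\le f\le d-2$, every remaining worker numbered at most $s_{j_{k+2}}+fq$ now has index at most $f$. So the first $\lfloor3q/4\rfloor$ workers of the old block of $f+1$ have all left that firm. At least $(d-1)\lfloor3q/4\rfloor-2\ge n/5$ workers change jobs.

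\smallskip

\textit{Probability.} Each event changes the presence of a uniformly chosen worker, and the population before it is uniformly distributed. The variables $N\sim\mathrm{Bin}(2qd,1/2)$ and $K\sim\mathrm{Bin}(d-2,1/2)$ are independent. Each value $1,\dots,d$ of $k$ has probability $\Omega(1/\sqrt n)$, and $\E\max\{K-2,0\}=\Omega(d)$ because $d\ge5$. So $1\le k\le K-2$ with probability $\Omega(d/\sqrt n)$.

Since $q\ge\sqrt n\log n/3$, Hoeffding's inequality shows that $|s_i-iq|\le q/8-2$ for all $i$, except with probability $o(1/\sqrt n)$. Given such a population, the next two events are exits of regular workers with probability at least $1/5$. Multiplying by $n/5$ completes the proof.
\end{proof}

Uncertainty about who is present thus leaves room for long chains. Uncertainty about what each worker would accept does not. Say that \textit{outside options have hazard} $\delta$ if each worker's list consists of the first $D_w\ge1$ firms of an arbitrary fixed ordering, and the following holds. The $D_w$ are drawn once, independently of each other and of turnover, with $\Pr(D_w=j\mid D_w\ge j)\ge\delta$ for all $j$. Lengths uniform on $\{1,\dots,d\}$ give $\delta=1/d$.

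\begin{theorem}\label{outside}
Under independent turnover and outside options with hazard $\delta$,
\[
\E J\le\frac1{\delta\Lambda}\Big(\sum_{a\in\W}\lambda_a+\sum_{a\in\F}\lambda_aq_a\Big).
\]
In particular $\E J\le1/\delta$ if the firms are permanent or have one position each.
\end{theorem}

\begin{proof}
The rank of a present worker at $\mu_\W^S$ is one plus the number of her rejections in deferred acceptance. We use deferred decisions, as do Immorlica and Mahdian (2005): reveal whether $D_w=j$ only when $w$ is rejected by her $j$th firm.

Let $a$ be a worker. Run deferred acceptance for $S-a$, then let $a$ apply and continue. By substitutability and LAD, each further application causes at most one rejection, so the rejections form a single chain. Whatever has happened before, each rejection exhausts the rejected worker's list with probability at least $\delta$, and then the chain ends. The inner sum in (\ref{basic}) thus has expectation at most $1/\delta$.

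Let $a$ be a firm. Run deferred acceptance for $S+a$, then let $a$ reject its employees one at a time, and all later applicants. This is a run for $S-a$. It adds at most $q_a$ chains, each with at most $1/\delta$ rejections in expectation. The result follows from (\ref{basic}).
\end{proof}

\section{The connection with the firm-optimal stable matching}

A clearinghouse might instead recompute $\mu_\F^S$ after every event. After a retirement, the result is the outcome of the vacancy chain started at the old firm-optimal matching. We show that such chains can be nearly as long as $\sqrt n$ on average, even with unit quotas and short lists on both sides. The construction uses the simulation of gates by matching markets (Mayr and Subramanian, 1992) and amplification at an unstable fixed point (Valiant, 1984).

\begin{theorem}\label{separation}
For every $\eta>0$ there are a constant $C$ and one-to-one markets with arbitrarily many workers $n$, in which every agent finds at most $C$ partners acceptable and the following holds. With permanent firms and workers turning over at unit rates, $J\le C$. Keeping the firm-optimal stable matching causes on average at least $n^{1/2-\eta}$ job changes per event.
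\end{theorem}

\begin{proof}
Fix a large even $K$ and put $m=3K/2$. The market is built on two complete $K$-ary trees of height $H$. We compute $\mu_\F^S$ by firm-proposing deferred acceptance, treating an absent worker as refusing every offer.

\smallskip

\textit{The first tree.} Each node $v$ has a firm $f_v$ and a worker $z_v$. Each internal node also has a pool of $m$ workers, who list the firms of its children in a fixed order. Worker $z_v$ lists the firms of the children of $v$ and then $f_v$. A firm $f_v$ other than that of the root lists $z_v$, then the pool of its parent $v'$, and then $z_{v'}$.

Call $v$ \textit{open} if $z_v$ refuses $f_v$. A leaf is open exactly when its worker is absent. An internal node $v$ is open exactly when $z_v$ is absent or its open children outnumber its present pool workers. So if the children are open independently with probability $x$, the parent is open with probability
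\[
g(x)=\tfrac12+\tfrac12\Pr\{\mathrm{Bin}(K,x)>\mathrm{Bin}(m,\tfrac12)\},
\]
where the binomials are independent. By the central limit theorem, for large $K$ the function $g(x)-x$ is negative at $3/4-K^{-1/2}$ and positive at $3/4+K^{-1/2}$. Let $\rho$ be a fixed point of $g$ between these values.

Delete each leaf worker from the market independently with probability $2\rho-1$. Averaging over the deletions and the population, every node is open with probability $\rho$. The state of a given child decides that of its parent with probability
\[
\theta=\tfrac12\Pr\{\mathrm{Bin}(K-1,\rho)=\mathrm{Bin}(m,\tfrac12)\}\ge c_0/\sqrt K .
\]
Here $c_0>0$ is absolute, by the local limit theorem. These events are independent along a path to the root. So a given leaf worker is not deleted, and her presence decides the state of the root, with probability $2(1-\rho)\theta^H$.

\smallskip

\textit{The second tree.} Each node $v$ has firms $x_v,y_v$ and workers $a_v,b_v$. With $v'$ the parent of $v$, their lists are
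\[
\begin{array}{ll}
x_v:\ a_v,\ \text{the workers $a$ of the children of }v,\ b_v; & \quad a_v:\ y_v,\ x_{v'},\ x_v;\\[2pt]
y_v:\ b_v,\ a_v; & \quad b_v:\ x_v,\ y_v.
\end{array}
\]
At the root, the role of $x_{v'}$ is played by the root firm of the first tree. That firm lists its own worker $z$ and then the worker $a$ of this root.

We claim that if $a_v$ refuses $x_v$, then $x_v$ makes offers to its entire list and $y_v$ makes an offer to $a_v$. Argue by induction from the leaves. When $x_v$ makes an offer to a present worker $a$ of a child, she refuses the child's firm $x$. By induction she later receives an offer from the child's firm $y$, and refuses $x_v$. Hence $x_v$ reaches $b_v$. Then $b_v$ refuses $y_v$, which turns to $a_v$. This proves the claim. It follows that, if the first root is open, every present $a_v$ ends at $y_v$.

Suppose instead that the first root is not open. Let $v$ be a leaf such that both workers are present at every node of its path to the root. Going down this path, no parent firm makes an offer to the next worker $a$. So at each node of the path both firms keep their first choices, and $a_v$ ends at $x_v$. The expected number of such leaves is $K^H4^{-H-1}$, independently of the first tree.

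\smallskip

\textit{The firm-optimal matching.} We have $K^H\le n\le9K^H$, and each event concerns a uniformly chosen worker. For some choice of the deleted workers, the expected number of job changes per event is therefore at least
\[
\frac{K^H\cdot2(1-\rho)\theta^H\cdot K^H4^{-H-1}}{9K^H}\ \ge\ \frac{1-\rho}{18}\Big(\frac{c_0\sqrt K}4\Big)^H .
\]
Choose $K$ with $c_0\sqrt K/4\ge K^{(1-\eta)/2}$. For large $H$ the bound exceeds $n^{1/2-\eta}$.

\smallskip

\textit{Restabilization.} Let $\nu^S$ agree with $\mu_\F^S$ on the first tree and give every present worker of the second tree her first choice. This matching is stable. Under $\nu^S$, an event in the second tree moves no other worker.

The ranks at a node of the first tree depend only on which of its workers are present and which of its children are open. A change in the state of a child changes that of its parent $v$ only if $z_v$ is present. This has probability $1/2$, independently at each level. So an event affects at most three nodes in expectation, and moves the ranks by at most $3(m+1)(K+2)$ in total, on average. Theorem \ref{least} gives the same bound for $J$.
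\end{proof}

The long chains in this market only carry workers back and forth between stable matchings, and restabilization avoids them by remembering the past. We leave open whether, at unit rates, $J$ is bounded in every market by a function of the quotas and the lengths of the lists on both sides.

\bigskip

\noindent{\Large\textbf{References}}

\refitem Alkan A. (2002). A class of multipartner matching markets with a strong lattice structure. Econ. Theory 19, 737--746.

\refitem Al-Najjar N., Smorodinsky R. (2000). Pivotal players and the characterization of influence. J. Econ. Theory 92, 318--342.

\refitem Ashlagi I., Kanoria Y., Leshno J. (2017). Unbalanced random matching markets: the stark effect of competition. J. Polit. Econ. 125, 69--98.

\refitem Bampis E., Escoffier B., Youssef P. (2022). Online 2-stage stable matching. arXiv:2207.02057.

\refitem Bir\'o P., Cechl\'arov\'a K., Fleiner T. (2008). The dynamics of stable matchings and half-matchings for the stable marriage and roommates problems. Int. J. Game Theory 36, 333--352.

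\refitem Blum Y., Roth A.E., Rothblum U.G. (1997). Vacancy chains and equilibration in senior-level labor markets. J. Econ. Theory 76, 362--411.

\refitem Blum Y., Rothblum U.G. (2002). ``Timing is everything'' and marital bliss. J. Econ. Theory 103, 429--443.

\refitem Bonifacio A., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2022). The lattice of worker-quasi-stable matchings. Games Econ. Behav. 135, 188--200.

\refitem Bonifacio A., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2024). Counting steps for re-stabilization in a labor matching market. arXiv:2405.07084.

\refitem Boyle E., Echenique F. (2009). Sequential entry in many-to-one matching markets. Soc. Choice Welf. 33, 87--99.

\refitem Cantala D. (2004). Restabilizing matching markets at senior level. Games Econ. Behav. 48, 1--17.

\refitem Doyle P., Snell J.L. (1984). Random Walks and Electric Networks. Mathematical Association of America.

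\refitem Hatfield J., Milgrom P. (2005). Matching with contracts. Amer. Econ. Rev. 95, 913--935.

\refitem Immorlica N., Mahdian M. (2005). Marriage, honesty, and stability. Proc. 16th ACM-SIAM Symposium on Discrete Algorithms, 53--62.

\refitem Krasnosel'skii M., Pokrovskii A. (1989). Systems with Hysteresis. Springer.

\refitem Mayr E., Subramanian A. (1992). The complexity of circuit value and network stability. J. Comput. System Sci. 44, 302--323.

\refitem Mill\'an B. (2022). The outcome of the restabilization process in matching markets. arXiv:2202.12452.

\refitem Pittel B. (1989). The average number of stable matchings. SIAM J. Discrete Math. 2, 530--549.

\refitem Roth A.E. (1984). Stability and polarization of interests in job matching. Econometrica 52, 47--57.

\refitem Valiant L. (1984). Short monotone formulae for the majority function. J. Algorithms 5, 363--366.

\refitem White H. (1970). Chains of Opportunity: System Models of Mobility in Organizations. Harvard University Press.

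\end{document}
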